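# On differentially private low rank approximation in the cut norm and other operator norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapralov and Talwar showed how to maximize a quadratic form $x^TAx$ over the Euclidean sphere in $\mathbb R^d$ in polynomial time with $(\epsilon,0)$-differential privacy. For fixed relative accuracy their additive error is $O(d/\epsilon)$, and their algorithm hides every perturbation of $A$ of unit operator norm.

We extend this from the Euclidean ball to every 2-convex body, a class that contains the cube and all $\ell_p$ balls with $p\ge2$. Exact maximization is now NP-hard, so the benchmark is the standard semidefinite relaxation. For fixed $\delta>0$ we privately compute a feasible solution of constant rank whose expected value is within $\delta\|A\|+O(d/\epsilon)$ of the optimum. Here $\|\cdot\|$ is the operator norm defined by the body, and privacy holds for all perturbations of unit size in that norm. The algorithm takes polynomial time in the real arithmetic model, given a membership oracle.

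As a result, the rounding algorithms of Krivine, Nesterov and Goemans–Williamson can be made private with an arbitrarily small constant loss in ratio and additive error $O(d/\epsilon)$. We also obtain a bicriteria rank-$k$ approximation in these norms, with rank $O(k)$ and expected error at most $1.8\,\mathrm{opt}_k+\delta\|A\|+O(kd/\epsilon)$. The terms $d/\epsilon$ and $kd/\epsilon$ are optimal for every body in the class.

## 1 Introduction

Many methods for analyzing a data matrix $A$ rest on one step: maximizing $x^TAx$, or $x^TAx'$, over a convex body $K$. When $K$ is the Euclidean ball, this step finds a principal component, and repeating it gives the singular value decomposition. When $K$ is the cube, it finds a large cut, or a group of users and a group of items that are strongly correlated. Repeating it then gives the cut decomposition of Frieze and Kannan [14].

Suppose that $A$ is built from sensitive records. Kapralov and Talwar [21] studied the Euclidean case under a demanding requirement: pure differential privacy for *all* perturbations of spectral norm one. For a general body the corresponding norm is
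$$\|A\|=\max_{x,x'\in K}x^TAx'.$$
For symmetric matrices, up to a factor of two, its unit ball consists of all perturbations that change the objective by at most one at every point of $K$. These are the perturbations that the exponential mechanism [27] hides. For fixed $\delta$, that mechanism, run on a net of $K$, loses $\delta\|A\|+O(d/\epsilon)$ in the objective. The main technical result of [21] is that on the sphere the exponential mechanism can be sampled in polynomial time.

Is this a special property of the sphere? On the cube the exponential mechanism is an Ising model at arbitrary temperature, and sampling it is NP-hard. Without privacy one turns to semidefinite programming, which loses only a constant factor. The generic ways of making this private pay for the dimension of the matrix rather than that of the vector. Both input perturbation by the $K$-norm mechanism [19] and the exponential mechanism over the semidefinite program give an error bound of order $d^2/\epsilon$. We show that the ratio of the semidefinite program and the additive error of the exponential mechanism can be achieved together.

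**Our results.** We call $K\subset\mathbb R^d$ *2-convex* if
$$K=\{x:(x_1^2,\dots,x_d^2)\in\mathcal T\},$$
where $\mathcal T\subset\mathbb R^d_+$ is compact, convex and downward closed, with nonempty interior. Examples are the cube, the $\ell_p$ balls for $p\geq2$, and weighted versions, products and intersections of these. The standard relaxation, due to Nesterov [28], is
$$\mathrm{sdp}(A)=\max\{\langle A,X\rangle: X\succeq0,\ \operatorname{diag}X\in\mathcal T\}.$$
We call such matrices $X$ *feasible*.

Throughout, $\epsilon,\delta\in(0,1]$, and $O(\cdot)$ hides absolute constants that do not depend on $K$. Polynomial time refers to the real arithmetic model, with a membership oracle for $\mathcal T$ and a public bound $2^\ell$ on the entries of $A$. The time is polynomial in $d$, $1/\epsilon$, $1/\delta$ and $\ell$. The error bounds do not depend on $\ell$.

THEOREM 1.1. *Let $K\subset\mathbb R^d$ be 2-convex. There is a polynomial time algorithm, $\epsilon$-differentially private with respect to $\|\cdot\|$, that given a symmetric matrix $A$ outputs a feasible $\hat X$ of rank $O(1/\delta^2)$ with*
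$$\mathbf E\langle A,\hat X\rangle\ \ge\ \mathrm{sdp}(A)-\delta\|A\|-O\!\left(\frac{d}{\epsilon\delta^4}\right).$$

**Rank-1 approximation.** The classical rounding algorithms never look at $A$, so they can be applied to $\hat X$ at no cost in privacy. For a $d_1\times d_2$ matrix and 2-convex bodies $K_1,K_2$, we put $d=d_1+d_2$ and
$$\|A\|=\max\{x^TAx':x\in K_1,\ x'\in K_2\}.$$
This covers the $p\to q$ norms for $p\ge2\ge q$. The $\infty\to1$ norm is within a factor of four of the cut norm.

COROLLARY 1.2. *Let $K,K_1,K_2$ be 2-convex. There are polynomial time $\epsilon$-differentially private algorithms for the following tasks.*

1. *Given any $A$, output $x\in K_1$ and $x'\in K_2$ with $\mathbf E[x^TAx']\ge0.56\|A\|-O(d/\epsilon)$.*
2. *Given $A\succeq0$, output $x\in K$ with $\mathbf E[x^TAx]\ge(2/\pi-\delta)\|A\|-O(d/(\epsilon\delta^4))$.*
3. *Given a nonnegatively weighted graph on $d$ vertices, output a cut of expected weight at least $0.878\,\mathrm{OPT}-O(d/\epsilon)$.*

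*In parts 1 and 2 privacy is with respect to $\|\cdot\|$. In part 3 two graphs are adjacent whenever every cut differs in weight by at most one.*

On the cube, the ratio $2/\pi$ is NP-hard to beat even without privacy [7].

**Rank-k approximation.** Let $\mathrm{opt}_k$ be the least value of $\|A-A^*\|$ over matrices $A^*$ of rank at most $k$. Repeated use of Corollary 1.2 gives a bicriteria guarantee.

THEOREM 1.3. *Let $K_1,K_2$ be 2-convex and $k\le\min(d_1,d_2)$. There is a polynomial time algorithm, $\epsilon$-differentially private with respect to $\|\cdot\|$, that outputs $\hat A$ of rank $O(k/\delta^6)$ with*
$$\mathbf E\|A-\hat A\|\ \le\ 1.8\,\mathrm{opt}_k+\delta\|A\|+O\!\left(\frac{kd}{\epsilon\delta^6}\right).$$

**Lower bounds.** In section 5 we show that, for small fixed $\delta$ and large $d$, the terms $d/\epsilon$ and $kd/\epsilon$ in the two theorems are necessary. This holds for every choice of 2-convex bodies and regardless of running time.

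**Related work.** The work following [21] on pure privacy for matrices, such as [3, 22, 9], concerns unitarily invariant norms. For the Euclidean ball, specialized algorithms avoid our constant factors and the increase in rank, and we claim no improvement there.

For the cube, earlier work mostly concerns graphs under the weaker requirement of hiding one edge. Gupta, Roth and Ullman [17] release all cuts with pure privacy and error $O(d^{3/2}/\epsilon)$. With $(\epsilon,\delta)$-privacy and a small multiplicative error, this was reduced to $d^{5/4+o(1)}$ in [1] and to nearly linear in [11]. Both papers derive Max-Cut algorithms. Corollary 1.2 has linear error, pure privacy and a wider adjacency relation, and its first part allows arbitrary signed matrices.

**Comparison to [8].** Building on [20], Chen, Sridharan and Steurer run the exponential mechanism on a low dimensional sketch of a convex relaxation. They identify the $d^2/\epsilon$ obstacle for Max-Cut, and overcome it under edge privacy for block models and for graphs of low threshold rank. On the latter they come close to the true optimum. We make no assumption on the input, and compete with the relaxation.

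**Comparison to [12].** Eliáš, Kapralov, Kulkarni and Lee regularize the cut norm relaxation by a log-determinant and release Gaussian vectors whose covariance is the optimizer; see also [24]. We use both of these ideas. Their analysis bounds the change in the optimizer and gives $(\epsilon,\delta)$-privacy, with logarithmic losses.

**Techniques.** The dual of the relaxation asks for a diagonal matrix $D_y$ with $S=D_y-A\succeq0$. Near the dual optimum, a Gaussian vector with covariance proportional to $S^{-1}$ is a good primal solution. However, its variances are very sensitive to $y$, since $S$ is nearly singular.

We therefore draw $y$ from a log-concave density and never release it. Integration by parts shows that the resulting covariance is feasible and nearly optimal on average. For privacy we use Grothendieck's inequality, by which every allowed perturbation of $A$ is dominated by a small diagonal matrix. The perturbation can then be absorbed by translating $y$. This resembles the shift arguments of [13].

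What remains of the privacy loss is proportional to the squared $K$-norm of the Gaussian. On the cube this is typically about $\log d$. Truncating the Gaussian at a constant does not help, because it suppresses exactly the nearly singular directions that carry the signal.

Instead we reveal the vector gradually. We start from a very noisy version and take $O(\log d)$ noisy proximal steps on Moreau envelopes of $x^TSx$. Early steps run at a high temperature, so they can afford a loose truncation. Late steps are strongly log-concave, so they tolerate a tight one. The losses in privacy, objective and truncation all form geometric series. The process is related to stochastic localization [10], the proximal sampler [23] and the noisy power method [18].

**Open problems.** We have not optimized the dependence on $\delta$, and the running time is a large polynomial. We do not know whether Theorem 1.3 can be achieved with rank exactly $k$. It would also be interesting to reach error $O(d/\epsilon)$ for the noncommutative Grothendieck problem, and $O(d\log m/\epsilon)$ for symmetric polytopes with $m$ facets.

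**Organization.** Section 2 collects the tools we need. Section 3 proves Theorem 1.1 and Corollary 1.2, and section 4 proves Theorem 1.3, both assuming exact sampling. Section 5 contains the lower bounds. Section 6 gives the polynomial time implementation.

## 2 Preliminaries

After rescaling coordinates we may assume that $e_1,\dots,e_d\in\mathcal T\subseteq[0,1]^d$. For $w\in\mathbb R^d_+$, let $D_w$ be the diagonal matrix with diagonal $w$, and let
$$h(w)=\max_{t\in\mathcal T}\langle w,t\rangle .$$
The function $h$ is monotone and sublinear, and $\|w\|_\infty\le h(w)\le\|w\|_1$. By separation, a vector $t\ge0$ lies in $\mathcal T$ if and only if $\langle w,t\rangle\le h(w)$ for all $w\ge0$.

For a matrix or vector $V$ with rows $V_i$, we write $|V|_w^2=\sum_iw_i\|V_i\|_2^2$. Let $K_r$ be the set of $V\in\mathbb R^{d\times r}$ for which $VV^T$ is feasible. This set is convex, and $|V|_w^2\le h(w)$ on it.

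DEFINITION 2.1. *An algorithm $\mathcal M$ is $\epsilon$-differentially private with respect to $\|\cdot\|$ if $\Pr[\mathcal M(A)\in E]\le e^\epsilon\Pr[\mathcal M(A')\in E]$ for every event $E$ whenever $\|A-A'\|\le1$.*

Privacy parameters add under adaptive composition and are preserved by post-processing. The *privacy loss* between $A$ and $A'$ is the supremum over events of the absolute logarithm of the ratio of these two probabilities.

**Diagonal domination.** Define
$$N(A)=\min\{h(w):w\ge0,\ -D_w\preceq A\preceq D_w\}.$$
If $-D_w\preceq A\preceq D_w$, then
$$|\operatorname{tr}(U^TAV)|\le|U|_w|V|_w. \tag{2.1}$$
The next lemma is the factorization form of Grothendieck's inequality.

LEMMA 2.2. *One has $\mathrm{sdp}(A)=\min\{h(y):y\ge0,\ D_y\succeq A\}$ and $\|A\|\le N(A)\le4\|A\|$.*

*Proof.* The identity follows from semidefinite duality for each $t\in\mathcal T$ and the minimax theorem. The lower bound on $N(A)$ follows from (2.1).

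If $X$ is feasible with diagonal $t$, then the box $\prod_i[-\sqrt{t_i},\sqrt{t_i}]$ lies in $K$. Grothendieck's inequality holds with a constant below 2 (see [2]), and on this box it gives $\langle A,X\rangle\le2\|A\|$. Adding optimal dual solutions for $A$ and $-A$ gives $N(A)\le\mathrm{sdp}(A)+\mathrm{sdp}(-A)\le4\|A\|$. ∎

**Rectangular matrices.** To a rectangular $A$ we associate the 2-convex body $K_1\times K_2$ and the matrix
$$\tilde A=\tfrac12\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
Then $\|\tilde A\|=\|A\|\le\mathrm{sdp}(\tilde A)$.

**Log-concave measures.** We use four standard facts. Below, $\mathcal W$ denotes the quadratic Wasserstein distance.

FACT 2.3.

1. *If $f$ is convex on a convex subset of $\mathbb R^d$ and $y$ has density proportional to $e^{-\theta f}$ there, then $\mathbf Ef(y)\le\min f+d/\theta$.*
2. *([26]) If $y$ has a log-concave density, then $\mathbf Ey_i^2=O((\mathbf E|y_i|)^2)$.*
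3. *(Brascamp–Lieb [6]) Let $y$ have density proportional to $e^{-U-U_1}$ on an open convex set, where $U$ is smooth with $\nabla^2U\succ0$ and $U_1$ is convex. Then $\mathrm{Var}\,f\le\mathbf E[\nabla f^T(\nabla^2U)^{-1}\nabla f]$ for smooth square-integrable $f$.*
4. *(See [4]) If $q\propto e^{-U}$, where $U$ is $\kappa$-strongly convex in a Euclidean norm, then in that norm, for every density $p$,*
$$\tfrac\kappa2\,\mathcal W(p,q)^2\le\mathrm{KL}(p\,\|\,q)\le\tfrac1{2\kappa}\,\mathbf E_p|\nabla\log(p/q)|^2 .$$

For part 1, assume $\min f=0$ and contract the domain toward the minimizer by a factor $s<1$. This gives $\mathbf Ee^{(1-s)\theta f}\le s^{-d}$. Now apply Jensen's inequality and let $s\to1$.

## 3 Rank-1 approximation

### 3.1 The algorithm

We first release a Euclidean norm in which $A$ is nearly bounded. For $b\ge0$ let
$$\zeta(b)=\min\{h(z):z\ge0,\ -D_{b+z}\preceq A\preceq D_{b+z}\}.$$
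This function is convex and nonincreasing.

**Algorithm 1** WEIGHTS$(A,\theta)$

1. Sample $b'\in\mathbb R^d_+$ with density proportional to $\exp(-\theta(h(b')+2\zeta(b')))$.
2. Return $b=b'+\mathbf 1$.

LEMMA 3.1. *Let $\theta\le1$. The privacy loss of Algorithm 1 is at most $4\theta N(A-A')$. Moreover, $\mathbf Eh(b)\le N(A)+2d/\theta$ and $\mathbf E\zeta(b)\le d/\theta$.*

*Proof.* Replacing $A$ by $A'$ changes $\zeta$ by at most $N(A-A')$, which gives the first claim. The function $f=h+2\zeta$ satisfies $\min f\le N(A)$ and $f\ge h$. Since $h+\zeta\ge N(A)$, it also satisfies $f\ge N(A)+\zeta$. Now use Fact 2.3(1) and $h(\mathbf 1)\le d$. ∎

**Parameters.** Fix $\gamma\in(0,1/2]$, which will be a small constant multiple of $\delta$. Put
$$r=\lceil\gamma^{-2}\rceil,\qquad\theta=\frac{\epsilon}{56r},\qquad J=\lceil2\log_2(dr)\rceil .$$
For $0\le j\le J$ define
$$\mu_j=2^{-j},\qquad L_j^2=\frac{2^{j/2}}{\gamma},\qquad\eta_j=\frac{64}{\gamma\theta}\,2^{3j/4},$$
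and set $\mu_{J+1}=0$. Since $\sum_{j\ge0}2^{-j/4}<7$,
$$\sum_j\frac{L_j^2}{\eta_j}\le\theta,\qquad\sum_j\eta_j\mu_j\le7\eta_0,\qquad\sum_j\frac1{\sqrt{\mu_j}\,L_j^3}\le7\gamma. \tag{3.1}$$
These three sums will bound the losses from privacy, noise and truncation respectively.

**The dual point.** For $s>0$ let
$$\psi(s)=\eta_0\log(s+1)+\sum_{j=0}^J\eta_j\log\frac{s+\mu_{j+1}}{s+\mu_j}.$$
Every term is increasing and concave. Hence $\Psi(S)=\operatorname{tr}\psi(D_b^{-1/2}SD_b^{-1/2})$ is concave on positive definite matrices and increasing in the semidefinite order. With $R_j=(S+\mu_jD_b)^{-1}$, its gradient is
$$X=\nabla\Psi(S)=\eta_0R_0+\sum_{j=0}^J\eta_j(R_{j+1}-R_j)\succ0. \tag{3.2}$$
We draw $y$ from the log-concave density
$$\pi_A(y)\propto\exp\big(\theta\,[\Psi(D_y-A)-h(y)]\big)\quad\text{on }\{y>0:\ D_y\succ A\}. \tag{3.3}$$
From now on $S=D_y-A$, and $X$ is given by (3.2). Note that
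$$e^{\theta\Psi(S)}=\text{const}\cdot\det(S)^{\theta\eta_J}\prod_{j=1}^J\det(S+\mu_jD_b)^{-\theta(\eta_j-\eta_{j-1})}.$$
The product is bounded and $\theta\eta_J\ge64$. So $\pi_A$ decays exponentially at infinity and vanishes as $S$ becomes singular. Since $X\preceq\eta_JS^{-1}$, the entries of $X$ have finite eighth moments.

**The proximal steps.** Define the convex functions
$$M_j(v)=\min_{x\in L_jK}\big\{x^TSx+\mu_j|x-v|_b^2\big\}. \tag{3.4}$$

**Algorithm 2** SAMPLE$(A,b)$

1. Sample $y\sim\pi_A$ and let $S=D_y-A$.
2. Sample $v_J\in\mathbb R^d$ with density proportional to $\exp(-M_J(v)/(2\eta_J))$.
3. For $j=J-1$ down to $0$, sample $v_j$ with density proportional to
$$\exp\Big(-\frac{M_j(v)+\mu_j|v-v_{j+1}|_b^2}{2\eta_j}\Big).$$
4. Return $v_0$.

**Algorithm 3** PRIVATE-SDP$(A,\epsilon,\gamma)$

1. $b\leftarrow$ WEIGHTS$(A,\theta)$.
2. Run SAMPLE$(A,b)$ independently $r$ times. Let $V\in\mathbb R^{d\times r}$ have the outputs, divided by $\sqrt r$, as its columns.
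3. Let $\hat V$ be the point of $K_r$ nearest to $V$ in $|\cdot|_b$.
4. Return $\hat X=\hat V\hat V^T$.

### 3.2 Privacy

LEMMA 3.2. *For fixed $b$, the privacy loss of Algorithm 2 is at most $3\theta N(A-A')$. Consequently, Algorithm 3 is $\epsilon/2$-differentially private.*

*Proof.* Choose $w\ge0$ with $-D_w\preceq A-A'\preceq D_w$ and $h(w)=\nu:=N(A-A')$. We compare the run on $A$ with dual point $y$ to the run on $A'$ with dual point $y+w$. The latter uses $S'=D_{y+w}-A'$, and
$$S\preceq S'\preceq S+2D_w.$$

In particular $y+w$ lies in the support of $\pi_{A'}$. We have $\Psi(S')\ge\Psi(S)$ and $h(y+w)\le h(y)+\nu$. So the unnormalized density for $A'$ at $y+w$ is at least $e^{-\theta\nu}$ times that for $A$ at $y$. Integrating, and exchanging the roles of $A$ and $A'$, shows that the two normalizing constants are within a factor $e^{\theta\nu}$. Hence
$$\pi_{A'}(y+w)\ge e^{-2\theta\nu}\pi_A(y).$$

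For $x\in L_jK$ we have $0\le x^T(S'-S)x\le2\nu L_j^2$. The function $M_j'$ defined from $S'$ therefore satisfies $0\le M_j'-M_j\le2\nu L_j^2$ everywhere. So the conditional density of $v_j$ in the second run is at least $e^{-\nu L_j^2/\eta_j}$ times that in the first. By (3.1), the product of these factors is at least $e^{-\theta\nu}$.

Integrating over $y$ shows that every event has probability under $A'$ at least $e^{-3\theta\nu}$ times its probability under $A$. The reverse bound follows by symmetry.

By composition and Lemma 2.2, the loss of Algorithm 3 is at most
$$(4+3r)\theta N(A-A')\le28r\theta\|A-A'\|=\tfrac\epsilon2\|A-A'\|.\qquad∎$$

### 3.3 The process without truncation

We fix $b$ until the last step of the proof of Theorem 1.1. Let $z$ attain $\zeta(b)$, and put
$$\Lambda=h(b)+h(z)+\eta_0d .$$
Wasserstein distances are taken in the norm $|\cdot|_b$.

Let $\bar M_j$ be defined as in (3.4), but with the minimum over all of $\mathbb R^d$. The *ideal process* $\bar v_J,\dots,\bar v_0$ is Algorithm 2 with each $M_j$ replaced by $\bar M_j$. Let $x_j$ be the minimizer in $\bar M_j(\bar v_j)$.

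LEMMA 3.3. *Conditionally on $y$, the following hold.*

1. *Each $x_j$ is a centered Gaussian vector with covariance at most $X$.*
2. *The law of $\bar v_0$ is within distance $\sqrt{8\eta_0d}$ of $\mathcal N(0,X)$.*
3. *$\langle S,X\rangle\le\eta_0d+\sqrt{7\eta_0d\,\langle D_b,X\rangle}$.*

*Proof.* Choose linear coordinates in which the form $D_b$ is the identity and $S$ is diagonal. The process then splits into $d$ independent scalar processes. Consider one in which $S$ has entry $s$, so that $X$ has entry $\psi'(s)$. Here
$$\bar M_j(v)=\frac{s\mu_j}{s+\mu_j}v^2,\qquad x_j=\frac{\mu_j}{s+\mu_j}\bar v_j .$$

For $j<J$, given the past, $\bar v_j$ is Gaussian with
$$\text{mean }\ \frac{s+\mu_j}{2s+\mu_j}\,\bar v_{j+1}\qquad\text{and variance }\ \frac{\eta_j(s+\mu_j)}{\mu_j(2s+\mu_j)}.$$
Since $\mu_{j+1}=\mu_j/2$, it follows that $x_j$ has conditional mean $x_{j+1}$ and conditional variance
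$$\sigma_j^2=\eta_j\Big(\frac1{s+\mu_{j+1}}-\frac1{s+\mu_j}\Big).$$
The initial value $x_J$ is centered, and its variance is given by the same formula with $\mu_{J+1}=0$. So the $x_j$ form a Gaussian random walk of total variance
$$\varphi(s)=\sum_j\sigma_j^2=\psi'(s)-\frac{\eta_0}{s+1}.$$
This proves part 1.

We have $s^2\sigma_j^2\le\eta_j\mu_j$, so $s^2\varphi(s)\le7\eta_0$ by (3.1). Since $\bar v_0-x_0=sx_0$, this gives $\mathbf E(\bar v_0-x_0)^2\le7\eta_0$. Adding to $x_0$ an independent Gaussian of variance $\eta_0/(s+1)\le\eta_0$ produces a Gaussian of variance $\psi'(s)$. Summing over coordinates proves part 2.

Finally,
$$s\psi'(s)\le\eta_0+s\varphi(s)\le\eta_0+\sqrt{7\eta_0\psi'(s)}.$$
Summing over coordinates and applying Cauchy–Schwarz proves part 3. ∎

### 3.4 The distribution of the dual point

Let $t=\mathbf E[\operatorname{diag}X]$, where $y\sim\pi_A$.

LEMMA 3.4.

1. *$t\in\mathcal T$.*
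2. *$\mathbf EX_{ii}^2\le2t_i^2$ and $\mathbf EX_{ii}^8\le128\,t_i^8$ for every $i$.*
3. *$\mathbf E\langle A,X\rangle\ge\mathrm{sdp}(A)-O(\sqrt{\eta_0d\Lambda})$, and $\mathbf Eh(y)=O(\Lambda)$.*

*Proof.* **(1)** Let $w\ge0$ and $a>0$. Translation by $aw$ maps the support of $\pi_A$ into itself. Therefore
$$1\ge\mathbf E\,\frac{\pi_A(y+aw)}{\pi_A(y)}\ge\mathbf E\exp\big(\theta[\Psi(S+aD_w)-\Psi(S)-ah(w)]\big).$$
By Jensen's inequality, $\mathbf E[\Psi(S+aD_w)-\Psi(S)]\le ah(w)$. The integrand is nonnegative. Dividing by $a$ and applying Fatou's lemma as $a\to0$ gives $\langle w,t\rangle\le h(w)$. As $w$ was arbitrary, $t\in\mathcal T$.

**(2)** Let $H=-\nabla_y^2\Psi(D_y-A)$, which is positive definite. Since $X_{ii}=\partial\Psi/\partial y_i$, we have $\nabla X_{ii}=-He_i$, and so
$$\nabla X_{ii}^TH^{-1}\nabla X_{ii}=H_{ii}.$$

Put $\rho_j=(R_j)_{ii}$. These numbers increase with $j$, and $\partial\rho_j/\partial y_i=-\rho_j^2$. By (3.2),
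$$X_{ii}=\eta_0\rho_0+\sum_j\eta_j(\rho_{j+1}-\rho_j)\ge\eta_0\rho_{J+1},$$
$$H_{ii}=\eta_0\rho_0^2+\sum_j\eta_j(\rho_{j+1}^2-\rho_j^2)\le2\rho_{J+1}X_{ii}\le\frac{2X_{ii}^2}{\eta_0}.$$

Apply Fact 2.3(3) to $X_{ii}^m$ for $m\in\{1,2,4\}$, with $U=-\theta\Psi$ and $U_1=\theta h$. Since $\theta\eta_0\ge64$,
$$\mathrm{Var}(X_{ii}^m)\le\frac{2m^2}{\theta\eta_0}\mathbf EX_{ii}^{2m}\le\tfrac12\mathbf EX_{ii}^{2m}.$$
Thus $\mathbf EX_{ii}^{2m}\le2(\mathbf EX_{ii}^m)^2$ for these $m$, and both bounds follow.

**(3)** Fix a direction $u>0$. The set of $a>0$ for which $au$ lies in the support of $\pi_A$ is a half-line, and $a^d\pi_A(au)$ tends to zero at both of its ends. Since $h$ is homogeneous, the derivative of this function, at $y=au$, is
$$a^{d-1}\pi_A(y)\,\big(d+\theta\langle D_y,X\rangle-\theta h(y)\big).$$
Integrating in polar coordinates, and using $D_y=A+S$, we obtain
$$\mathbf Eh(y)=\frac d\theta+\mathbf E\langle A,X\rangle+\mathbf E\langle S,X\rangle. \tag{3.5}$$

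By part 1, $\mathbf E\langle D_b,X\rangle\le h(b)\le\Lambda$. Also $d/\theta\le\eta_0d\le\Lambda$. Lemma 3.3(3) now gives
$$d/\theta+\mathbf E\langle S,X\rangle=O(\sqrt{\eta_0d\Lambda}).$$
The first claim follows from (3.5) because $h(y)\ge\mathrm{sdp}(A)$ by Lemma 2.2. The second follows because $\mathbf E\langle A,X\rangle\le\langle b+z,t\rangle\le\Lambda$. ∎

### 3.5 The effect of truncation

The *hybrid process* uses $\bar M_J$ in line 2 of Algorithm 2 and the true functions $M_j$ in line 3. Let $g$ be obtained by drawing $y\sim\pi_A$ and then $g\sim\mathcal N(0,X)$.

LEMMA 3.5. *The outputs of Algorithm 2 and of the hybrid process are within total variation distance $\gamma/r$. The output of the hybrid process is within Wasserstein distance $O(\gamma\sqrt\Lambda+\sqrt{\eta_0d})$ of $g$.*

*Proof.* The objective in (3.4) is quadratic in $x$. Hence
$$\Delta_j:=M_j(\bar v_j)-\bar M_j(\bar v_j)=\min_{x\in L_jK}(x-x_j)^T(S+\mu_jD_b)(x-x_j)\ge0. \tag{3.6}$$
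By Lemma 3.4(1), $L_jK$ contains the box $\{x:|x_i|\le L_j\sqrt{t_i}\text{ for all }i\}$.

*The first step.* Given $y$, the true density of $v_J$ is proportional to the ideal one multiplied by $e^{-\Delta_J/(2\eta_J)}\le1$. It is therefore at least the ideal density wherever $\Delta_J=0$. So the total variation distance is at most
$$\Pr[x_J\notin L_JK]\le\sum_i\Pr[x_{J,i}^2>L_J^2t_i]\le\frac d{L_J^2}\le\frac\gamma r .$$

*The size of $\Delta_j$.* In (3.6), take $x$ to be $x_j$ clipped to the box. Since $S+\mu_jD_b\preceq D_{y+2b+z}$,
$$\Delta_j\le\sum_i(y_i+2b_i+z_i)\big(|x_{j,i}|-L_j\sqrt{t_i}\big)_+^2\le\sum_i(y_i+2b_i+z_i)\frac{x_{j,i}^8}{L_j^6t_i^3}.$$
Lemmas 3.3(1) and 3.4(2) give $\mathbf Ex_{j,i}^{16}=O(t_i^8)$. By Cauchy–Schwarz and Fact 2.3(2),
$$\mathbf E\Delta_j=O(L_j^{-6})\cdot\mathbf E\langle y+b+z,t\rangle=O(\Lambda/L_j^6). \tag{3.7}$$
The last step uses $t\in\mathcal T$ and Lemma 3.4(3).

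*The later steps.* Fix $y$ and $j<J$. Let $P_j(v')$ and $Q_j(v')$ be the ideal and true laws of $v_j$ given $v_{j+1}=v'$. Since $M_j$ is convex, Fact 2.3(4) applies to $Q_j(v')$ with $\kappa=\mu_j/\eta_j$. We use it twice.

First, the log-ratio of $Q_j(v')$ and $Q_j(v'')$ is affine, with gradient of length $\kappa|v'-v''|_b$. Therefore
$$\mathcal W(Q_j(v'),Q_j(v''))\le|v'-v''|_b. \tag{3.8}$$

Second, $Q_j(v')$ is proportional to $P_j(v')$ multiplied by $e^{-\Delta_j/(2\eta_j)}\le1$. So $\mathrm{KL}(P_j(v')\,\|\,Q_j(v'))\le\mathbf E_{P_j(v')}\Delta_j/(2\eta_j)$, and
$$\mathcal W(P_j(v'),Q_j(v'))^2\le\mathbf E_{P_j(v')}\Delta_j/\mu_j. \tag{3.9}$$

Let $\alpha_j$ and $\beta_j$ be the laws at level $j$, given $y$, of the ideal and hybrid processes. Then $\alpha_J=\beta_J$, and by (3.9) and (3.8),
$$\begin{aligned}\mathcal W(\alpha_j,\beta_j)&\le\mathcal W(\alpha_{j+1}P_j,\alpha_{j+1}Q_j)+\mathcal W(\alpha_{j+1}Q_j,\beta_{j+1}Q_j)\\&\le\sqrt{\mathbf E[\Delta_j\mid y]/\mu_j}+\mathcal W(\alpha_{j+1},\beta_{j+1}).\end{aligned}$$
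Sum over $j$ and take the $L^2$ norm over $y$. By (3.7) and (3.1),
$$\big(\mathbf E\,\mathcal W(\alpha_0,\beta_0)^2\big)^{1/2}=O(\sqrt\Lambda)\sum_j\frac1{\sqrt{\mu_j}\,L_j^3}=O(\gamma\sqrt\Lambda).$$
Combining this with Lemma 3.3(2) and averaging the couplings over $y$ completes the proof. ∎

### 3.6 Utility and rounding

*Proof of Theorem 1.1.* Privacy is Lemma 3.2, and $\hat X$ is feasible of rank at most $r$ by construction.

By (2.1), $|\langle A,\hat X\rangle|\le\Lambda$ always. So by Lemma 3.5 we may replace all $r$ runs by hybrid runs, changing the expected value by at most $2\gamma\Lambda$.

Let $G$ have as columns $r$ independent copies of $g$, divided by $\sqrt r$. Then $\mathbf E\,GG^T=\mathbf EX$. Put
$$\omega^2=\gamma^2\Lambda+\eta_0d+h(z).$$
By Lemma 3.5 we can couple $V$ and $G$ so that $\mathbf E|V-G|_b^2=O(\omega^2)$.

Let $G'\in K_r$ be obtained from $G$ by shrinking each row $G_i$, where necessary, to length $\sqrt{t_i}$. The variable $\|G_i\|_2^2$ has mean $t_i$ and variance at most $3\mathbf EX_{ii}^2/r\le6t_i^2/r$. Hence
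$$\mathbf E\|G_i-G_i'\|_2^2\le\frac{\mathrm{Var}\|G_i\|_2^2}{t_i}\le6\gamma^2t_i ,$$
and so $\mathbf E|G-G'|_{b+z}^2\le6\gamma^2\Lambda$.

Projection onto a convex set is nonexpansive, so $|\hat V-G'|_b\le|V-G'|_b$. Both $\hat V$ and $G'$ lie in $K_r$, so $|\hat V-G'|_z^2\le4h(z)$. Together these bounds give
$$\mathbf E|\hat V-G|_{b+z}^2=O(\omega^2).$$
We also have $\mathbf E|\hat V+G|_{b+z}^2\le4\Lambda$. By (2.1) and Cauchy–Schwarz,
$$\mathbf E\,|\langle A,\hat X-GG^T\rangle|=\mathbf E\,\big|\operatorname{tr}\big((\hat V-G)^TA(\hat V+G)\big)\big|=O(\omega\sqrt\Lambda).$$
With Lemma 3.4(3), this yields
$$\mathrm{sdp}(A)-\mathbf E[\langle A,\hat X\rangle\mid b]=O(\omega\sqrt\Lambda)=O\Big(\gamma\Lambda+\frac{\eta_0d+h(z)}\gamma\Big).$$

Finally we average over $b$, using Lemmas 3.1 and 2.2. Since $\eta_0=O(1/(\epsilon\gamma^3))$, the expected loss is
$$O\big(\gamma\|A\|+d/(\epsilon\gamma^4)\big).$$
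Taking $\gamma$ to be a small constant multiple of $\delta$ proves the bound. The running time is treated in section 6. ∎

*Proof of Corollary 1.2.* Let $u_i=\hat V_i/\|\hat V_i\|_2$, chosen to be an arbitrary unit vector if $\hat V_i=0$. For any signs $\sigma_i$, the vector with coordinates $x_i=\sigma_i\|\hat V_i\|_2$ lies in $K$.

**(1)** Apply Theorem 1.1 to $\tilde A$ with $\delta=10^{-3}$. Krivine's rounding (see [2]) uses only the vectors $u_i$. It produces signs with $\mathbf E\sigma_i\sigma_j=c\langle u_i,u_j\rangle$ for every row index $i$ and column index $j$, where $c=\frac2\pi\ln(1+\sqrt2)>0.561$. The expected value is $c\,\mathbf E\langle\tilde A,\hat X\rangle\ge0.56\|A\|-O(d/\epsilon)$.

**(2)** Choose the signs by a random hyperplane. Then $\mathbf E[xx^T\mid\hat X]\succeq\frac2\pi\hat X$ [28]. For $A\succeq0$ we have $\|A\|=\max_{x\in K}x^TAx\le\mathrm{sdp}(A)$, and the claim follows.

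**(3)** Let $K$ be the cube and let $A$ be a quarter of the Laplacian, so that $\|A\|=\mathrm{OPT}$. Raising the diagonal of $\hat X$ to 1 does not decrease its value. Then apply the rounding of [15], whose ratio exceeds $0.8785$, and take $\delta$ to be a small constant.

For privacy, let $x,x'$ be sign vectors. Then $x^TAx'$ is a difference of two quantities, each the weight between two disjoint vertex sets $I,I'$. Such a weight equals $\frac12(\mathrm{cut}(I)+\mathrm{cut}(I')-\mathrm{cut}(I\cup I'))$. So adjacent graphs have $\|A-A'\|\le3$, and we run the algorithm with parameter $\epsilon/3$. ∎

## 4 Rank-k approximation

We follow the greedy scheme of [14], written as online gradient descent in the geometry given by Algorithm 1. Write $b=(b_1,b_2)$ for the row and column parts of the weight vector.

**Algorithm 4** RANK-K$(A,k,\epsilon,\gamma)$

1. $b\leftarrow$ WEIGHTS$(\tilde A,\epsilon/64)$.
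2. Set $T=\lceil k/\gamma^6\rceil$, $\tau=\gamma/h(b)$ and $B_1=0$.
3. For $s=1$ to $T$:
   - obtain $(x_s,x_s')$ from Corollary 1.2(1), applied to $A-B_s$ with parameter $\epsilon/(2T)$;
   - set $B_{s+1}=B_s+\tau D_{b_1}x_sx_s'^TD_{b_2}$.
4. Return $\hat A=\frac1T\sum_{s=1}^TB_s$.

The best rank-$k$ approximation need not be bounded in this geometry. The next lemma replaces it by a matrix that is. For a $d_1\times d_2$ matrix $B$, let $[B]=D_{b_1}^{-1/2}BD_{b_2}^{-1/2}$.

LEMMA 4.1. *For every $b>0$ there is a matrix $A^\circ$ with $\|[A^\circ]\|_F^2\le4k/\gamma^4$ and*
$$\|A-A^\circ\|\le\mathrm{opt}_k+O\big(\gamma\|A\|+\gamma h(b)+\zeta(b)/\gamma\big).$$

*Proof.* Let $A^*$ attain $\mathrm{opt}_k$, so that $\|A^*\|\le2\|A\|$. By Lemma 2.2 and (2.1), there is $w\ge0$ with $h(w)\le8\|A\|$ such that $|x^TA^*x'|\le2|x|_w|x'|_w$ for all $x,x'$. Similarly, $|x^TAx'|\le2|x|_{b+z}|x'|_{b+z}$, where $z$ attains $\zeta(b)$.

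Call a row or column $i$ *bad* if $w_i>b_i/\gamma^2$. Let $\mathcal P$ be the operation that sets all bad rows and columns to zero, and put $A^\circ=\mathcal P(A^*)$. Then $[A^\circ]$ has rank at most $k$ and spectral norm at most $2/\gamma^2$. This gives the first bound.

The operation $\mathcal P$ does not increase $\|\cdot\|$, so
$$\|A-A^\circ\|\le\mathrm{opt}_k+\|A-\mathcal P(A)\|.$$
On the bad coordinates $b+z\le\gamma^2w+z$. Bounding the contributions of the bad rows and the bad columns separately, we get
$$\|A-\mathcal P(A)\|\le4\sqrt{(\gamma^2h(w)+h(z))\,h(b+z)}\le2\gamma h(w)+\frac{2h(z)}\gamma+2\gamma h(b+z).\qquad∎$$

*Proof of Theorem 1.3.* Each $B_s$ is determined by earlier outputs, so privacy follows by composition. The rank of $\hat A$ is at most $T$.

Let $F_s=D_{b_1}^{1/2}x_sx_s'^TD_{b_2}^{1/2}$. Then $\|F_s\|_F\le h(b)$ and $[B_{s+1}]=[B_s]+\tau F_s$. Hence
$$\|[A^\circ-B_{s+1}]\|_F^2\le\|[A^\circ-B_s]\|_F^2-2\tau\,x_s^T(A^\circ-B_s)x_s'+\tau^2h(b)^2 .$$
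Summing over $s$ gives
$$\frac1T\sum_sx_s^T(A^\circ-B_s)x_s'\le\frac{2k}{\tau\gamma^4T}+\frac{\tau h(b)^2}2\le3\gamma h(b).$$
Replacing $A^\circ$ by $A$ increases the left side by at most $\|A-A^\circ\|$.

On the other hand, given the past, Corollary 1.2(1) yields
$$\mathbf E\,x_s^T(A-B_s)x_s'\ge0.56\|A-B_s\|-O(dT/\epsilon).$$
Take expectations, and use convexity of the norm together with Lemmas 4.1 and 3.1. We obtain
$$0.56\,\mathbf E\|A-\hat A\|\le\mathrm{opt}_k+O\big(\gamma\|A\|+dT/\epsilon\big).$$
Since $1/0.56<1.8$, the theorem follows with $\gamma$ a small constant multiple of $\delta$. ∎

## 5 Lower bounds

Both bounds compare the output on an input $A$ with the output on the zero matrix, as in the packing arguments of [19, 21]. If $\|A\|\le\lambda$, privacy implies that these two laws differ by a factor of at most $e^{\epsilon\lceil\lambda\rceil}\le e^{\epsilon\lambda+1}$.

### 5.1 Rank-1 approximation

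The next bound allows feasible outputs of any rank. In particular it covers $\hat X=xx^T$ with $x\in K$.

THEOREM 5.1. *Let $K$ be 2-convex, $\alpha\in(0,1]$ and $d\ge32/\alpha$. Suppose that an $\epsilon$-differentially private algorithm always outputs a feasible $\hat X$, and that $\mathbf E\langle A,\hat X\rangle\ge\alpha\|A\|-\Delta$ for every rank-one $A\succeq0$. Then $\Delta\ge\alpha^2d/(32\epsilon)$.*

*Proof.* Rescale coordinates so that $\mathbf 1$ maximizes $\prod_it_i$ over $\mathcal T$. First-order optimality gives $\sum_it_i\le d$ on $\mathcal T$. Thus $K$ contains $\{\pm1\}^d$, and every feasible matrix has trace at most $d$. For a sign vector $\sigma$, the matrix $A_\sigma=\lambda\sigma\sigma^T/d^2$ therefore has norm exactly $\lambda$.

Let $\sigma$ be uniformly random. For a unit vector $u$, the subgaussian bound for Rademacher sums gives $\mathbf E\exp(\langle\sigma,u\rangle^2/4)\le\sqrt2$. By convexity, every fixed feasible $X$ satisfies
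$$\mathbf E\exp(\sigma^TX\sigma/(4d))\le\sqrt2 .$$

Now let $\hat X$ be the output on $A_\sigma$. Comparison with the zero matrix gives
$$\mathbf E\exp\big(\sigma^T\hat X\sigma/(4d)\big)\le\sqrt2\,e^{\epsilon\lambda+1}.$$
By Jensen's inequality, $\mathbf E\langle A_\sigma,\hat X\rangle\le4\lambda(\epsilon\lambda+2)/d$. For $\lambda=\alpha d/(16\epsilon)$ this is at most $\alpha\lambda/2$. Hence $\Delta\ge\alpha\lambda/2$. ∎

### 5.2 Rank-k approximation

THEOREM 5.2. *Let $k\le\min(d_1,d_2)$ and $d\ge3$. Suppose that an $\epsilon$-differentially private algorithm outputs a matrix $\hat A$, of any rank, with $\mathbf E\|A-\hat A\|\le\|A\|/20+\Delta$ for every $A$ of rank at most $k$. Then $\Delta=\Omega(kd/\epsilon)$.*

*Proof.* We may assume that $\Delta>0$ and $d_2\ge d_1$. The matrices supported on the first $k$ rows form a space of dimension $n=kd_2\ge2$. Put $\lambda=40\Delta$. By a volume argument, the ball of radius $\lambda$ in this space contains $3^n$ points at pairwise distance at least $\lambda/3$.

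On each of these inputs the expected error is at most $3\lambda/40$. So the output lies at distance less than $\lambda/6$ from the input with probability at least $1/2$. These $3^n$ events are disjoint, and on input zero each has probability at least $e^{-\epsilon\lambda-1}/2$. Hence $\epsilon\lambda\ge n\ln3-1-\ln2=\Omega(n)$. ∎

## 6 Implementing the mechanism

All the distributions used above are log-concave. We sample them approximately and then restore pure privacy. The following is a standard consequence of the ellipsoid method [16] and of algorithms for rounding and sampling log-concave functions [25, 26].

FACT 6.1. *Let $U:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex, and suppose it can be evaluated to any requested accuracy. Let $R\ge2$. Suppose that $U(x)\ge\|x\|_2/R-R$ everywhere, and that $U\le R$ on a given ball of radius $1/R$. Then one can sample within total variation distance $\xi$ of the density proportional to $e^{-U}$ in time polynomial in $d$, $\log R$ and $\log(1/\xi)$.*

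**Sampling.** The functions $h$, $\zeta$ and $M_j$ are values of convex programs, and $\Psi$ is explicit. The hypotheses of Fact 6.1 hold with polynomial $\log R$, for the following reasons.

- In Algorithm 1, the potential is $O(d)$-Lipschitz on the orthant, is at least $\theta\|b'\|_\infty$, and equals $2\theta N(A)$ at the origin.
- For (3.3), use the unit ball around $(d2^\ell+2)\mathbf 1$, on which $S\succeq I$. Linear growth follows from $h(y)\ge\|y\|_\infty$, $b\ge\mathbf 1$ and $\psi(s)\le\eta_0\log(s+1)$.
- For the proximal steps, $\mu_j(\|v\|_2-L_j\sqrt d)_+^2\le M_j(v)\le\mu_j|v|_b^2$.

The parameter $R$ for a step depends polynomially on the size of earlier samples. Except with probability $\xi$, a sample has norm at most $(Rd\log(1/\xi))^{O(1)}$, and otherwise we stop and output zero. A run has $O(\log(dr))$ steps, so $\log R$ remains polynomial.

The projection in Algorithm 3 is a convex program in $b$ and $V$ alone. Computing it approximately is post-processing and does not affect privacy.

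**Restoring pure privacy.** We use the known device of mixing with the uniform distribution on a finite range; see [5].

Round the entries of $\hat V$ toward zero to multiples of $\gamma/\sqrt{dr}$. This preserves feasibility. It moves $\hat V$ by at most $\gamma$ in Frobenius norm, so by (2.1) it changes the objective by at most $2\gamma N(A)$. The result lies in a grid $\Gamma\subset[-1,1]^{d\times r}$ with $\log|\Gamma|$ polynomial.

With probability $\gamma$, replace the result by a uniformly random point of $\Gamma$. Finally, replace any infeasible point by zero. These steps cost $O(\gamma\|A\|)$ in expectation.

Before the last replacement, and with exact sampling, the law on $\Gamma$ is $\epsilon/2$-differentially private and gives every point mass at least $\gamma/|\Gamma|$. Choose the sampling errors to sum to at most $\epsilon\gamma/(8|\Gamma|)$, which Fact 6.1 allows in polynomial time. Every point mass then changes by a factor in $1\pm\epsilon/8$. The implemented algorithm is therefore $\epsilon$-differentially private, which completes the proof of Theorem 1.1.

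**The weights in Algorithm 4.** Here $b$ affects the output directly, so we treat it in the same way. Round it up to the grid $\{1,\dots,R\}^d$, and replace it by $R\mathbf 1$ on overflow. By the exponential tail of $b$, we can take $R\ge d2^\ell$ with $\log R$ polynomial so that overflow has probability at most $1/(Rd)$. Mix in a uniform grid point with probability $1/(Rd)$, and sample to within total variation distance $\epsilon/(16dR^{d+1})$.

The resulting vector is $\epsilon/2$-differentially private. Since $h(b)$ and $\zeta(b)$ are at most $Rd$ on the grid, the bounds of Lemma 3.1 change by $O(d)$. This completes the proof of Theorem 1.3.
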